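# Reconstructing Graphs from Hereditary Classes Using Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

An additive query to a hidden graph names a set of vertices and returns the number of edges inside it. If the graph is known to belong to a class $\mathcal C$, with $|\mathcal C_n|$ members on $n$ labelled vertices, then reconstructing it requires

$$\Omega\left(\frac{\log|\mathcal C_n|}{\log n}\right)$$

queries. Polynomial time algorithms approaching this bound have so far been designed one class at a time, mostly for sparse graphs.

We give a single algorithm for hereditary classes, that is, classes closed under deleting vertices. Suppose that $\mathcal C$ is hereditary, can be recognized in polynomial time, and satisfies $|\mathcal C_n|\le 2^{n\lambda(n)}$, where $\lambda(n)\ge\log n$ is non-decreasing. Then its members can be reconstructed in polynomial time with $O(n\lambda(n)^2\log^5 n)$ expected queries. In particular, $n\operatorname{polylog}n$ queries suffice for every such class of factorial size, however dense its members are.

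A characterization follows. A hereditary class can be reconstructed in polynomial time from $n\operatorname{polylog}n$ queries if and only if its members can be encoded and decoded in randomized polynomial time using $n\operatorname{polylog}n$ bits.

## 1 Introduction

Let $G=(V,E)$ be a simple graph with a known set of $n$ vertices and a hidden set of edges. We are told that $G$ belongs to a class $\mathcal C$, and we must determine $E$ from *additive queries*

$$Q(S)=|\{e\in E: e\subseteq S\}|,\qquad S\subseteq V.$$

The problem arose in genome sequencing [6]. Our algorithms are randomized and adaptive, so a query may depend on random choices and on previous answers.

Write $\mathcal C_n$ for the set of members of $\mathcal C$ with vertex set $\{1,\dots,n\}$. A query has at most $n^2$ possible answers, which gives the lower bound

$$\Omega\left(\frac{\log|\mathcal C_n|}{\log n}\right).\tag{1.1}$$

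With unlimited time it is easy to come close. A uniformly random query separates two given graphs with probability at least $1/4$, so $O(\log|\mathcal C_n|)$ queries identify $G$. The difficulty is to find $G$ without searching through the class.

Grebinski and Kucherov [12] reconstruct an arbitrary graph in polynomial time with $O(n^2/\log n)$ queries. For graphs with $m$ edges, Reyzin and Srivastava [16] use $O(m\log n)$ queries in polynomial time. Choi and Kim [8] proved that $O(m\log(n^2/m)/\log m)$ queries suffice, and Mazzawi [15] attained this optimal bound in polynomial time. Choi [7] later treated real weights.

These results leave a large gap for classes that are small but dense. There are only $2^{O(n\log n)}$ circle graphs, for example, and equally few graphs of bounded twin-width. Such graphs can have $\Theta(n^2)$ edges and $\Theta(n^2)$ non-edges. For them the algorithms above give $O(n^2/\log n)$, while (1.1) is $\Omega(n)$.

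We close this gap, up to logarithmic factors, without using any structure theory of the class. Call $\mathcal C$ *hereditary* if it is closed under isomorphism and vertex deletion. Let $\lambda(n)\ge\log n$ be non-decreasing. A *filter of rate $\lambda$* for $\mathcal C$ is a polynomial time algorithm that receives a graph and a random string, and has two properties:

* Every member of $\mathcal C$ is accepted with probability at least $1/2$.
* For every $m$ and every value of the random string, at most $2^{m\lambda(m)}$ graphs on $\{1,\dots,m\}$ are accepted.

A recognition algorithm for a small class is a filter. A filter may also accept graphs outside $\mathcal C$, and the graphs it accepts need not form a hereditary class.

Our main result, Theorem 4.1, turns any filter for a hereditary class into a polynomial time reconstruction algorithm. The algorithm never errs, and its expected number of queries is

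$$O\left(n\,\lambda(n)^2\log^5 n\right).$$

Conversely, a reconstruction algorithm yields a filter. Filters therefore determine exactly which hereditary classes admit efficient reconstruction from $n\operatorname{polylog}n$ queries (Corollary 4.2). We also obtain a bound that is tight up to a constant. Graphs in which any $k$ vertices see $O(k^d)$ different neighbourhoods, where $d>1$, can be reconstructed in polynomial time with $\Theta(n^{2-1/d})$ queries (Appendix A).

The main theorem loses logarithmic factors and a factor of $\lambda$. For sparse graphs the bound of [15] remains better.

Our starting point is the alternation used in [15]. There, the information already found supplies entrywise bounds for a hidden matrix, and coin weighing recovers the matrix from those bounds. Here, the rows already found supply a prediction of the next row, and coin weighing corrects it. The main work is to obtain predictions from a filter.

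The closest work that we know on this step is by Daskalakis and Golowich [9]. They learn a concept class by boosting, using an oracle that says whether an arbitrary set of labelled examples is consistent with the class. Our examples are pairs of vertices, so their oracle would have to decide whether a partially specified graph can be completed within $\mathcal C$. That is the sandwich problem, which is NP-complete already for permutation graphs [11]. A filter examines only fully specified graphs, and Lemmas 3.1 and 3.2 are designed around this restriction. We also use three known ideas: the passage from distinguishers to predictors [20], mutual information as a bound on overfitting [17, 19], and smooth boosting with a moving margin [18].

Section 2 collects notation and tools. Section 3 constructs the predictor. Section 4 gives the reconstruction algorithm and its consequences, and Section 5 lists open problems.

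## 2 Preliminaries

**2.1 Notation** We write $[m]=\{1,\dots,m\}$. The function $\log$, entropy $H$ and mutual information $I$ are taken in base two. We assume $n\ge3$ and write $\lambda=\lambda(n)$. There are at most $2^{m^2}$ graphs on $[m]$, so we may assume $\lambda\le n$.

Put $\sigma(u,v)=1$ if $uv\in E$ and $\sigma(u,v)=-1$ otherwise. The *row* of $u$ is $\sigma(u,\cdot)$. Let $U=(u_1,\dots,u_m)$ be a sequence of vertices, possibly with repetitions. Then $G[U]$ is the graph on $[m]$ in which $i$ and $j$ are adjacent when $u_iu_j\in E$.

Random vertices are uniform and independent. We describe random choices with exact probabilities. Implementing them to polynomially many bits changes the distribution of a run by at most $2^{-n}$ in total variation, which affects none of our conclusions.

**2.2 Correcting a Row** All queries will be asked through the following coin weighing algorithm.

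**THEOREM 2.1.** (Bshouty [5]) *A hidden vector $z\in\{0,1\}^n$ with $k$ ones can be found in deterministic polynomial time from $O(1+k\log n/\log(k+2))$ adaptively chosen sums $\sum_{i\in S}z_i$.*

Suppose that we have a prediction for the row of $u$. For $S\subseteq V\setminus\{u\}$, the difference $Q(S\cup\{u\})-Q(S)$ counts the neighbours of $u$ in $S$. Apply this separately to the predicted neighbours in $S$ and to the predicted non-neighbours in $S$. These four queries give the number of wrong predictions in $S$.

By Theorem 2.1, a row with $k$ wrong predictions can thus be corrected with

$$O\left(1+\frac{k\log n}{\log(k+2)}\right)\tag{2.1}$$

queries. Three cut queries also count the neighbours of $u$ in $S$, so our upper bounds hold for cut queries too.

**2.3 Filters** We first remove the error of the filter and allow repeated vertices. Put $\Lambda=\lceil6\lambda\rceil$.

**LEMMA 2.1.** *Let $G\in\mathcal C_n$, where $\mathcal C$ is hereditary and has a filter of rate $\lambda$. Without asking queries, we can randomly construct a deterministic polynomial time test $\mathcal T$ such that, with probability at least $1-2^{-n^2}$:*

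* **(T1)** *$\mathcal T$ accepts $G[U]$ for every sequence $U$ of at most $n$ vertices.*
* **(T2)** *For every $m\le n$, $\mathcal T$ accepts at most $2^{\Lambda m}$ graphs on $[m]$.*

*Proof.* Fix $2n^2$ independent random strings. Given a graph, group its vertices according to their open neighbourhoods, keep the first vertex of each group, and renumber. Accept if the filter accepts this reduced graph with at least one of the strings.

There are at most $2^{n^2}$ graphs on the sets $[m]$, $m\le n$. With the stated probability, therefore, the filter accepts every member of $\mathcal C$ among them with some string. Repeated vertices of $U$ have equal neighbourhoods in $G[U]$. The reduction of $G[U]$ is thus isomorphic to an induced subgraph of $G$, and (T1) follows.

A graph is determined by its reduction and its grouping. Hence the number of accepted graphs on $[m]$ is at most $m\cdot2n^2\cdot2^{\lambda m}\cdot m^m\le2^{\Lambda m}$. ∎

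**2.4 Two Inequalities** The first lemma is a hybrid argument with control of the second moment.

**LEMMA 2.2.** *Let $f:\{\pm1\}^h\to[0,1]$ have mean $\bar f$, and let $x\in\{\pm1\}^h$. There are random numbers $\gamma_1,\dots,\gamma_h\in[-1/2,1/2]$ such that*

$$\mathbb E\sum_i x_i\gamma_i=f(x)-\bar f,\qquad \mathbb E\sum_i\gamma_i^2\le1.$$

*Each $\gamma_i$ can be generated with $2h$ evaluations of $f$ and without reading $x_i$.*

*Proof.* Extend $f$ multilinearly, so that $f(0)=\bar f$. Put $\Gamma=\int_0^1\nabla f(\rho x)\,d\rho$. Then $\langle x,\Gamma\rangle=f(x)-\bar f$.

For $0\le\rho<1$, let $y\in\{\pm1\}^h$ have independent coordinates with means $\rho x_i$. The functions $(y_i-\rho x_i)/\sqrt{1-\rho^2}$ are orthonormal and have mean zero. Their inner products with $f(y)$ are $\sqrt{1-\rho^2}\,\partial_if(\rho x)$. Bessel's inequality gives

$$(1-\rho^2)\|\nabla f(\rho x)\|_2^2\le\operatorname{Var}f(y)\le\frac14 .$$

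Integrating the resulting bound on $\|\nabla f(\rho x)\|_2$, we obtain $\|\Gamma\|_2\le\pi/4$.

Let $\gamma_i$ be the average of $h$ independent samples of $\partial_if(y)$, with $\rho$ drawn uniformly from $[0,1]$ for each sample. A sample is half the difference of two values of $f$, and it does not involve coordinate $i$ of $y$. We have $\mathbb E\gamma_i=\Gamma_i$ and $\operatorname{Var}\gamma_i\le1/(4h)$. Hence $\mathbb E\sum_i\gamma_i^2\le\pi^2/16+1/4<1$. ∎

**LEMMA 2.3.** *Let $\ell(z)=\ln(1+e^{-z})$ and $W(z)=1/(1+e^z)$. For $|t|\le1/2$,*

$$\ell(z+t)\le\ell(z)-tW(z)+t^2W(z).$$

*Proof.* We have $\ell'=-W$ and $\ell''\le W$. Between $z$ and $z+t$, the function $W$ is at most $e^{1/2}W(z)\le2W(z)$. Now apply Taylor's theorem. ∎

## 3 Prediction from Known Rows

Throughout this section, $\mathcal T$ is a fixed test satisfying (T1) and (T2), and $h=64\Lambda$. No queries are asked.

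**THEOREM 3.1.** *There is a randomized polynomial time algorithm that receives $s$ random vertices together with their rows, where $1\le s\le n$, and outputs a matrix $\hat\sigma$ satisfying*

$$\Pr[\hat\sigma(u,v)\ne\sigma(u,v)]\le\frac Ks,\qquad K=O(\lambda^2\log^3n).$$

*The probability is over the sample, the choices of the algorithm, and two further random vertices $u,v$.*

One might try both values of an unknown entry and see which one $\mathcal T$ accepts. This fails because $\mathcal T$ may tolerate many false entries. We will first use up this tolerance, by writing random values into known rows whenever doing so does not hurt acceptance. By (T2), this cannot succeed often. We must then show that the altered graph can be used to test a new row, although it was built from the old ones.

We prove this in an abstract setting. Let $\Omega$ be a finite set of *items* with a distribution $\mu$. Each item $\omega$ has a *true label* $x(\omega)\in\{\pm1\}^h$. Let

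$$a:(\Omega\times\{\pm1\}^h)^k\to\{0,1\}$$

be a function with two properties:

1. If all $k$ items carry their true labels, then $a=1$.
2. For any $k$ items, at most $2^{hk/32}$ assignments of labels give $a=1$.

**LEMMA 3.1.** *From $129k$ independent items with distribution $\mu$ and their true labels, we can construct a random function $f:\Omega\times\{\pm1\}^h\to\{0,1\}$ such that*

$$\mathbb E\,[f(\omega,x(\omega))-f(\omega,y)]\ge\frac14 .$$

*Here $\omega\sim\mu$ is a fresh item and $y$ is an independent uniform label. Constructing and evaluating $f$ takes $\operatorname{poly}(k,h)$ steps and calls to $a$. Evaluating $f(\omega,y)$ does not use $x(\omega)$.*

*Proof.* Divide the sample into $k$ blocks of $129$ items. Let $\omega_j$ be the first item of block $j$. Let $P_j$ be the sequence of all items in blocks $j+1,\dots,k$, so that $P_0$ is the whole sample. A *completion* from $P_j$ is obtained by choosing $k-j$ distinct positions of $P_j$, in order, and giving these items their true labels.

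We build sequences $Z_j=((\omega_1,y_1),\dots,(\omega_j,y_j))$, starting with the empty sequence $Z_0$. At step $j$, draw $256k^2$ independent uniform completions from $P_j$. Let $g_j(\omega,y)$ be the average of $a(Z_{j-1},(\omega,y),C)$ over these completions $C$. Also draw an independent uniform label $y_j'$, and set

$$f_j(\omega,y)=\mathbf 1[g_j(\omega,y)>g_j(\omega,y_j')].$$

If $f_j(\omega_j,x(\omega_j))=1$, put $y_j=x(\omega_j)$. Otherwise put $y_j=y_j'$, and call step $j$ a *replacement*. The output is $f=f_j$ for a uniform $j\in[k]$.

The first $j$ steps treat the positions of $P_j$ symmetrically. Hence the joint distribution of $(Z_j,P_j)$ is invariant under permutations of these positions. We use this symmetry twice.

*The final sequence is usually accepted.* Let $\psi_j$ be the overall probability that $a(Z_j,C)=1$, where $C$ is a fresh uniform completion from $P_j$. Property 1 gives $\psi_0=1$.

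If step $j$ always chose the true label, symmetry would give $\psi_j=\psi_{j-1}$. Instead it chooses between two labels according to their estimated acceptance probabilities. Its loss relative to the true label is at most the sum of the two estimation errors. Each error has expected absolute value at most $1/(2\sqrt{256k^2})=1/(32k)$. Thus $\psi_j\ge\psi_{j-1}-1/(16k)$, and

$$\Pr[a(Z_k)=1]\ge\frac{15}{16}.\tag{3.1}$$

*Replacements are rare.* Fix the items and a set $M\subseteq[k]$ with $|M|\ge k/16$. Consider the assignment that uses $y_j'$ for $j\in M$ and true labels elsewhere. It is uniform over $2^{h|M|}$ assignments. By property 2, it is accepted with probability at most $2^{-hk/32}\le2^{-5k}$.

The probability that this happens for some such $M$ is at most $2^{-4k}\le1/16$. Together with (3.1), this shows that there are fewer than $k/16$ replacements with probability at least $7/8$. The expected fraction of replacements is therefore at most $3/16$, that is,

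$$\frac1k\sum_j\mathbb E f_j(\omega_j,x(\omega_j))\ge\frac{13}{16}.\tag{3.2}$$

*A fresh item behaves like $\omega_j$.* The sequence $Z_{j-1}$ depends on $\omega_j$, because $\omega_j$ was available for earlier completions. To bound this dependence, define

$$I_j=I(Z_j;P_j),\qquad c_j=I(Z_{j-1};\omega_j\mid P_j).$$

Write block $j$ as $\omega^{(1)}=\omega_j,\omega^{(2)},\dots,\omega^{(129)}$. The items are independent, and conditioning does not increase entropy. So for every $i$,

$$I(Z_{j-1};\omega^{(i)}\mid P_j,\omega^{(1)},\dots,\omega^{(i-1)})\ge H(\omega^{(i)})-H(\omega^{(i)}\mid Z_{j-1},P_j)=c_j,$$

where the equality uses symmetry. The chain rule now gives

$$I_{j-1}\ge I(Z_{j-1};P_j,\omega_j)+128c_j.\tag{3.3}$$

On the other hand, $Z_j$ is determined by $Z_{j-1}$, $\omega_j$, $y_j'$ and one bit. The label $y_j'$ is independent of $(Z_{j-1},\omega_j,P_j)$, and $\omega_j$ is independent of $P_j$. Hence

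$$I_j\le I(Z_{j-1};P_j\mid\omega_j)+1\le I(Z_{j-1};P_j,\omega_j)+1.\tag{3.4}$$

By (3.3) and (3.4), $I_j\le I_{j-1}+1-128c_j$. Since $I_0=0$ and $I_k\ge0$, we obtain $\sum_jc_j\le k/128$.

By independence, $c_j=I(\omega_j;Z_{j-1},P_j)$. Pinsker's inequality then bounds the total variation distance between $(Z_{j-1},P_j,\omega_j)$ and $(Z_{j-1},P_j,\omega)$ by $\sqrt{c_j/2}$. By concavity, the average of this distance over $j$ is at most $1/16$. The function $f_j$ is determined by $Z_{j-1}$, $P_j$ and independent random choices. Thus (3.2) implies

$$\mathbb Ef(\omega,x(\omega))\ge\frac34.$$

Finally, $y$ and $y_j'$ are independent uniform labels, independent of $(g_j,\omega)$. Exchanging them shows that $\mathbb Ef(\omega,y)\le1/2$. ∎

We next apply the lemma to entries selected by a weight function. The weights will later mark the entries on which our prediction is still poor.

**LEMMA 3.2.** *Let $w:V\times V\to[0,1]$ have mean $\varepsilon$. Let $b$ be an integer with $1\le b\le n/2$, and put $J=\lfloor\log b\rfloor+1$. There is a polynomial time proced that draws $2b$ random vertices, reads $\sigma$ and $w$ only on pairs containing a drawn vertex, and outputs $\varphi:V\times V\to[-1/2,1/2]$ such that*

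$$\mathbb E[w\sigma\varphi]\ge\frac\Delta4,\qquad \mathbb E[w\varphi^2]\le\Delta,\qquad \Delta\ge\frac{\varepsilon}{16hJ}-\frac{130}{b}$$

*for some number $\Delta\ge0$. The expectations are over the procedure and a random pair $(u,v)$.*

*Proof.* Call the drawn vertices $v_1,\dots,v_b$ and $r_1,\dots,r_b$. For now fix a power of two $k\le b$, and let $S=(v_1,\dots,v_k)$.

*Items.* Given a vertex $u$, mark each position $i\in[k]$ independently with probability $w(u,v_i)$. Call $u$ *active* if at least $h$ positions are marked. In that case its item is $(u,A)$, where $A$ consists of the first $h$ marked positions. The true label of this item is $(\sigma(u,v_i))_{i\in A}$.

Let $p(S)$ be the probability that a random vertex is active. When $p(S)>0$, let $\mu_S$ be the distribution of its item, conditional on being active.

To define $a$, take items $(u_1,A_1),\dots,(u_k,A_k)$ and labels $y_1,\dots,y_k$. Start with the graph

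$$G[v_1,\dots,v_k,u_1,\dots,u_k].$$

For each $j$, overwrite the entries between position $k+j$ and the positions in $A_j$ with $y_j$. Let $a$ be the answer of $\mathcal T$ on the result.

Property 1 follows from (T1). Different assignments of labels give different graphs, and $\mathcal T$ accepts at most $2^{2\Lambda k}=2^{hk/32}$ of them. So property 2 holds as well.

*An experiment.* Mark positions independently for each of $r_1,\dots,r_b$. Call the sample *full* if at least $129k$ of them are active. Conditional on $S$ and on fullness, the items of the first $129k$ active ones are independent with distribution $\mu_S$. Use them to construct the function $f$ of Lemma 3.1.

Now draw a fresh vertex $u$ and mark its positions. Suppose that the sample is full and that $u$ is active, with item $\omega=(u,A)$. Apply Lemma 2.2 to $f(\omega,\cdot)$ at the point $x(\omega)$, and call the resulting numbers $Y_i$, $i\in A$. In all other cases, and for all other $i\in[k]$, put $Y_i=0$.

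Let $\pi_k$ be the probability that the sample is full and $u$ is active. Lemmas 2.2 and 3.1 give

$$\sum_{i=1}^k\mathbb E[\sigma(u,v_i)Y_i]\ge\frac{\pi_k}4,\qquad \sum_{i=1}^k\mathbb E[Y_i^2]\le\pi_k.\tag{3.5}$$

*The procedure.* Choose $k$ uniformly from the $J$ powers of two not exceeding $b$, and choose $i$ uniformly from $[k]$. For each pair $(u,v)$, run the experiment with this $u$ and with two changes: substitute $v$ for $v_i$, and force position $i$ to be marked for $u$. Output $\varphi(u,v)=Y_i$.

This uses only permitted information. Forcing the mark avoids reading $w(u,v)$. In each graph passed to $\mathcal T$, every pair of positions includes one holding a drawn vertex, except the pair holding $u$ and the substituted $v$. If $i\in A$, that entry is overwritten, and Lemma 2.2 does not read its true value when generating $Y_i$. If $i\notin A$, the output is zero and no evaluation is needed.

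In the original experiment, $Y_i=0$ unless position $i$ is marked for $u$. Given the vertices and all other random choices, this mark is present with probability $w(u,v_i)$. Thus, for fixed $k$ and $i$,

$$\mathbb E[w\sigma\varphi]=\mathbb E[\sigma(u,v_i)Y_i],\qquad \mathbb E[w\varphi^2]=\mathbb E[Y_i^2].$$

Averaging and using (3.5) proves the first two claims, with

$$\Delta=\frac1J\sum_k\frac{\pi_k}k.$$

*The lower bound on $\Delta$.* By Chebyshev's inequality, a binomial variable with mean at least $8$ reaches half its mean with probability at least $1/2$. So the sample is full with probability at least $1/2$ whenever $p(S)\ge258k/b$. It follows that

$$\pi_k\ge\frac12\,\mathbb Ep(S)-\frac{129k}b.$$

Let $\bar w(u)=\mathbb E_vw(u,v)$. For fixed $u$ and random $S$, the number of marks is binomial with mean $k\bar w(u)$. The same observation gives

$$\mathbb Ep(S)\ge\frac12\Pr_u\left[\bar w(u)\ge\frac{2h}k\right].$$

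For every $t\in[0,1]$,

$$\sum_k\frac1k\,\mathbf 1\left[t\ge\frac{2h}k\right]\ge\frac t{4h}-\frac1b.$$

Indeed, the right side is negative if $t<4h/b$. Otherwise the least power of two $k\ge2h/t$ satisfies $k<4h/t\le b$, and its term suffices.

Combining the last three inequalities, we obtain

$$\sum_k\frac{\pi_k}k\ge\frac14\left(\frac\varepsilon{4h}-\frac1b\right)-\frac{129J}b\ge\frac\varepsilon{16h}-\frac{130J}b.\qquad ∎$$

**3.1 The algorithm** Set

$$\beta=\frac1{4096\,h(\lfloor\log n\rfloor+1)},\qquad R=\left\lceil\frac{2\ln n}\beta\right\rceil=O(\lambda\log^2n).$$

The algorithm, shown in Figure 1, maintains a score $F_t(u,v)$ for every pair. A pair has large weight when its score does not yet agree with its true sign by a margin $\theta_t$. Each round uses new sample vertices to improve the scores, and then raises the margin.

> Algorithm **Predict**($s$ random vertices and their rows)
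>
> 1. If $s<2R$, output the constant matrix $-1$.
> 2. Put $b=\lfloor s/(2R)\rfloor$ and $F_0=0$.
> 3. For $t=0,\dots,R-1$:
>    * Put $\theta_t=-\ln n+\beta t$ and $w_t=W(\sigma F_t-\theta_t)$.
>    * Apply Lemma 3.2 to $w_t$ with the next $2b$ sample vertices, obtaining $\varphi_t$.
>    * Put $F_{t+1}=F_t+\varphi_t/16$.
> 4. Output the sign of $F_R$, breaking ties arbitrarily.

*Figure 1: Predicting the adjacency matrix from random rows.*

The algorithm stores all of $F_t$. It needs $w_t$ only on pairs containing a sample vertex, and $\sigma$ is known on those pairs. It can therefore be executed in polynomial time.

**3.2 Error Analysis** We now prove Theorem 3.1.

*Proof.* Assume first that $s\ge2R$. Define

$$\Phi_t=\mathbb E_{u,v}\,\ell(\sigma(u,v)F_t(u,v)-\theta_t),$$

where $\theta_R=-\ln n+\beta R$. Initially $\Phi_0=\ell(\ln n)\le1/n$.

Condition on the rounds before round $t$. The function $w_t$ is then fixed, with mean $\varepsilon_t$, and the next sample vertices are still uniform and independent. The argument of $\ell$ changes by $\sigma\varphi_t/16-\beta$. This number has absolute value less than $1/2$, and its square is at most $\varphi_t^2/128+2\beta^2$. Lemmas 2.3 and 3.2 yield

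$$\begin{aligned}
\mathbb E[\Phi_{t+1}]-\Phi_t
&\le-\frac\Delta{64}+\frac\Delta{128}+(\beta+2\beta^2)\varepsilon_t\\
&\le-\frac{\varepsilon_t}{2048hJ}+\frac{130}{128b}+2\beta\varepsilon_t\\
&\le\frac2b .
\end{aligned}$$

Sum over the rounds. Since $b\ge s/(4R)$ and $s\le n$,

$$\mathbb E\Phi_R\le\frac1n+\frac{2R}b\le\frac{9R^2}s.$$

A wrongly predicted pair has $\sigma F_R\le0$. Its loss is thus at least $\ell(-\theta_R)\ge\theta_R\ge\ln n$. The error probability is therefore at most $K/s$, where

$$K=\frac{9R^2}{\ln n}=O(\lambda^2\log^3n).$$

If $s<2R$, then $K/s\ge1$ and the claim is immediate. ∎

## 4 The Main Algorithm

We now use predictions to obtain new rows cheaply, and the new rows to improve the predictions.

**THEOREM 4.1.** *Let $\mathcal C$ be a hereditary class with a filter of rate $\lambda$. There is a randomized polynomial time algorithm that always reconstructs the hidden graph. For every $G\in\mathcal C_n$, its expected number of additive queries is*

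$$O(n\lambda^2\log^5n).$$

*The implied constant is absolute. The algorithm uses only the value of $\lambda$ and black-box calls to the filter.*

> Algorithm **Reconstruct**
>
> 1. Construct the test $\mathcal T$ of Lemma 2.1.
> 2. For $s=0,\dots,n-1$:
>    * Run Predict on $u_1,\dots,u_s$.
>    * Draw a random vertex $u_{s+1}$ and correct its predicted row.
> 3. Run Predict on $u_1,\dots,u_n$ and correct every row.

*Figure 2: Reconstructing a member of a hereditary class.*

**4.1 Complexity Analysis** We prove Theorem 4.1 for the algorithm in Figure 2.

*Proof.* Corrections are exact, so the output is always $G$. The running time is polynomial.

Suppose that $\mathcal T$ satisfies (T1) and (T2). By Theorem 3.1, the expected number of wrong entries in all the corrected rows together is at most

$$n+\sum_{s=1}^{n-1}\frac{nK}s+n^2\cdot\frac Kn=O(nK\log n).$$

By (2.1), the corrections cost $O(1)$ queries per row and $O(\log n)$ per wrong entry. The expected total is

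$$O(nK\log^2n)=O(n\lambda^2\log^5n).$$

The test is unsuitable with probability at most $2^{-n^2}$. Even then we ask only $O(n^2\log n)$ queries, so this event adds $O(1)$ to the expectation. ∎

**4.2 Consequences** Taking a recognition algorithm as the filter gives the following.

**COROLLARY 4.1.** *Every hereditary class that has $2^{O(n\log n)}$ members on $[n]$ and is recognizable in polynomial time can be reconstructed in polynomial time with $O(n\log^7n)$ expected queries.*

Examples include interval, circular-arc, permutation and circle graphs. For each of them the lower bound (1.1) is $\Omega(n)$.

Filters also exist for classes that are hard to recognize. Deciding whether a graph has twin-width at most four is NP-complete [2]. However, in a graph of twin-width at most $d$, every induced subgraph with at least two vertices contains two vertices that disagree on at most $d$ others [4].

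Consider the test that repeatedly deletes one vertex of such a pair, and accepts if a single vertex remains. Each deletion can be reversed from $O((d+1)\log n)$ bits, so this is a filter of rate $O((d+1)\log n)$. Thus $O((d+1)^2n\log^7n)$ queries suffice, in time polynomial in $n$ and $d$. A similar deletion test applies to classes of bounded functionality [1].

Next we show that the hypothesis of the theorem is necessary.

**COROLLARY 4.2.** *For a hereditary class $\mathcal C$, the following are equivalent.*

1. *A randomized polynomial time algorithm reconstructs each $G\in\mathcal C_n$, with probability at least $1/2$, from $n\operatorname{polylog}n$ additive queries.*
2. *There are a polynomial time encoder and decoder, sharing a random string, that use $n\operatorname{polylog}n$ bits and recover each $G\in\mathcal C_n$ with probability at least $1/2$.*
3. *$\mathcal C$ has a filter of rate $\operatorname{polylog}n$.*

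*Proof.* Assume (1). Encode a graph by the answers to the queries, using $O(\log n)$ bits per answer. The decoder replays the algorithm. This gives (2).

Assume (2). Accept a graph if its encoding has the prescribed length and decodes to the same graph. For a fixed random string, distinct accepted graphs have distinct encodings. This gives (3).

Finally, (3) implies (1) by Theorem 4.1 and Markov's inequality. ∎

In particular, every class in Corollary 4.1 has a randomized polynomial time encoding of length $n\operatorname{polylog}n$. Whether a small set that is easy to recognize can be compressed efficiently is the question studied by Goldberg and Sipser [10]. For these classes the answer is positive, up to logarithmic factors.

**PROPOSITION 4.1.** *Without closure under vertex deletion, an algorithm that makes polynomially many black-box calls to a filter can require $\Omega(n^2/\log n)$ queries. This holds even when the filter has rate $\log n$ and decides membership exactly.*

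*Proof.* Let $G$ be a uniformly random graph on $[n]$, and let $\mathcal C$ be its isomorphism class. Then $|\mathcal C_n|\le n!$.

Fix the random choices of an algorithm that asks $q$ queries, and regard its output as one last call to the filter. If it succeeds, some call is accepted. The first accepted graph is determined by the query answers and the index of that call. This graph and a permutation determine $G$. The success probability is therefore at most

$$\frac{n^{2q}\cdot\operatorname{poly}(n)\cdot n!}{2^{\binom n2}}.$$

For this to be at least $1/2$, we need $q=\Omega(n^2/\log n)$. ∎

## 5 Open Problems

We have not optimized the logarithmic factors. Can every class in Corollary 4.1 be reconstructed in polynomial time with $O(n)$ queries?

Our bound is quadratic in $\lambda$, whereas (1.1) is linear. One factor comes from the length of the labels, and the other from using new vertices in every round of Predict. A linear dependence would give nearly optimal reconstruction for all recognizable hereditary classes, including those with $\lambda=n^{\Omega(1)}$.

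Finally, unit disk graphs form a hereditary class of factorial size, but we know no filter of polylogarithmic rate for them. By Corollary 4.2, finding one is equivalent to reconstructing them efficiently from $n\operatorname{polylog}n$ queries.

## Appendix A

With a simpler predictor, the algorithm of Figure 2 is optimal for a family of larger hereditary classes. Let $\mathcal N(c,d)$ consist of the graphs satisfying

$$|\{N(u)\cap S:u\in V\}|\le c|S|^d\qquad\text{for every nonempty }S\subseteq V.$$

Implied constants in this appendix may depend on $c$ and $d$.

**THEOREM A.1.** *For all real constants $c\ge1$ and $d>1$, the graphs in $\mathcal N(c,d)$ can be reconstructed in polynomial time with $O(n^{2-1/d})$ expected queries. If $c$ is sufficiently large in terms of $d$, every algorithm needs $\Omega(n^{2-1/d})$ queries.*

*Proof.* Let $\delta(u,u')$ be the fraction of entries on which the rows of $u$ and $u'$ differ. We use Haussler's packing lemma [13], in the form given in [14, Chapter 5]: in a graph from $\mathcal N(c,d)$, a set of vertices with pairwise distances greater than $r$ has size $O(r^{-d})$.

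A maximal such set partitions $V$ into $O(r^{-d})$ cells of diameter at most $2r$. Let $T$ be a sample of $t$ random vertices, and let $u$ be another random vertex. If the cells have probabilities $p_i$, then

$$\Pr[\delta(u,T)>2r]\le\sum_ip_i(1-p_i)^t=O(r^{-d}/t).$$

Since $d>1$, integrating over $r$ gives $\mathbb E\,\delta(u,T)=O(t^{-1/d})$.

We predict a row by a nearby known row, an idea used for matrix multiplication in [3]. Given $s\ge2$ sampled vertices, take two disjoint parts $T,T'$ of the sample, each of length $\lfloor s/2\rfloor$. Let $\hat\delta$ be the distance measured only on the columns in $T'$, which are known. Predict the row of $u$ by the row of a vertex $u'\in T$ minimizing $\hat\delta(u,u')$.

Fix $u$ and $T$. By the Chernoff and union bounds, with probability at least $1-1/s$ every $u'\in T$ satisfies

$$\hat\delta(u,u')\le2\delta(u,u')+\eta,\qquad \delta(u,u')\le2\hat\delta(u,u')+\eta,$$

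where $\eta=O(\log s/s)$. The chosen row then has distance at most $4\delta(u,T)+3\eta$. Its expected fraction of errors is thus $O(s^{-1/d})$.

Use this predictor in steps 2 and 3 of Figure 2, predicting arbitrarily when $s<2$. The expected number of wrong entries is

$$O\Big(n\sum_{s=1}^ns^{-1/d}+n^{2-1/d}\Big)=O(n^{2-1/d}).$$

By (2.1), correcting a row with $k\ge n^{(1-1/d)/2}$ errors costs $O(k)$ queries. Any other row costs $O(n^{1-1/d})$. This proves the upper bound.

For the lower bound, consider $G(n,p)$ with $p=n^{-1/d}$. We claim that it belongs to $\mathcal N(c,d)$ with probability $1-o(1)$ when $c$ is large. A set of size $k\ge n^{1/d}$ sees at most $n\le k^d$ neighbourhoods. So fix a set $S$ of size $k<n^{1/d}$, and put $j=\lfloor d\rfloor+1$.

There are at most $jk^d$ subsets of $S$ with fewer than $j$ elements. The vertices of $S$ contribute at most $k$ further neighbourhoods. The number of vertices outside $S$ with at least $j$ neighbours in $S$ is binomial, with mean at most

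$$n(kp)^j=k^d(kp)^{j-d}.$$

It reaches $Bk^d$ with probability at most

$$\left(\frac{e(kp)^{j-d}}B\right)^{Bk^d}.$$

For a sufficiently large constant $B$ and large $n$, this is at most $n^{-3k}$. When $k\le n^{1/(2d)}$, use $kp\le n^{-1/(2d)}$. For larger $k$, bound it by $2^{-Bk^d}$ and use $d>1$. A union bound over $S$ proves the claim, with $c=B+j+1$.

With probability $1-o(1)$, the graph also has at least $pn^2/4$ edges. Each individual graph with that many edges has probability at most $p^{pn^2/4}$. Hence $\mathcal N(c,d)$ contains $2^{\Omega(n^{2-1/d}\log n)}$ graphs on $[n]$, and (1.1) completes the proof. ∎
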